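# Sequential Truncated QP and LP Method with a log log(1/ε) Bound under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Newton's method, suitably damped, minimizes a smooth strongly convex function to accuracy ε in C + O(log log(1/ε)) iterations. The constant C depends only on the initial error and on the bounds and the Lipschitz constant of the Hessian. The sequential quadratic programming (SQP) method was designed to bring this speed to nonlinear constraints while solving only linearly constrained subproblems. To our knowledge, however, no such method has been given a comparable bound.

Dembo and Tulowitzki[9] proposed truncating the QP subproblems. Yabe, Yamaki and Takahashi[22] proved global convergence of a sequential truncated QP (STQP) method based on Han's merit function[15]; see [7] for a later development. The analysis in [22] requires bounded multipliers, but neither independent constraint gradients nor strict complementarity. It gives no rate. When the merit function grows quadratically, methods of this type converge linearly[2], [10]. The ordinary SQP method can be merely linear at a degenerate solution, even with exact Hessians[21].

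There are two main approaches to faster convergence at degenerate solutions. The first includes the stabilized SQP method[12], [14], [21] and the LP-Newton method[11]. It needs a multiplier satisfying a second-order sufficient condition, or a primal-dual error bound. Quadratic growth does not imply the former[2]. Moreover, the constants in these results can be arbitrarily bad on simple problems. Consider

$$\text{minimize } \tfrac12\|x\|^2-x_1\quad\text{subject to}\quad x_1+tx_2+x_2^2\le0,\quad x_1-tx_2+2x_2^2\le0 .$$

For t > 0 the solution is 0, with the unique multiplier (1/2, 1/2). The multiplier (1, 0) has residual t there, so the primal-dual error bound constant is at least of order 1/t. The second approach keeps quadratic constraints in the subproblem[3], [13]. It is superlinear under quadratic growth and the Mangasarian-Fromovitz condition[3], but each subproblem is again a nonlinearly constrained problem, possibly nonconvex.

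In this paper, we supplement truncated QP steps with long steps obtained from linear programs (LPs). Let q − 1 be the number of constraints, each equality being counted twice. We prove that the method reaches accuracy ε after

$$C+O\bigl(q^3\log\log(1/\varepsilon)\bigr)$$

LP and truncated QP subproblems, where the constant in O is absolute, in the following two cases.

* The objective is strongly convex, the inequalities are convex, the equalities are affine, the Hessians are bounded and Lipschitz continuous, and the penalty parameter bounds the 1-norm of some multiplier. Then the result is global. The term C depends only on the dimensions, the initial distance and the second-derivative constants of the pieces of the merit function. No measure of constraint independence or strict complementarity enters. In the example above, the bound is independent of t.
* The problem is nonconvex, the Hessians are locally Lipschitz continuous, and the merit function grows quadratically at a local minimizer. Then the result is local, and C depends also on the constant of a purely primal error bound. No multiplier has to satisfy a second-order sufficient condition. As far as we know, this is the first superlinear rate under quadratic growth alone that uses only LP and convex QP subproblems.

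Bounds for these constants are inputs of the method. We work in exact real arithmetic and count subproblems, whose sizes do not depend on ε. The last point matters, because convex quadratic constraints can be approximated by one LP whose size grows like log(1/ε)[6]. A term of order log log(1/ε) is unavoidable for deterministic methods using second derivatives, even without constraints[4]. Our numerical constants are large, and we do not claim practical efficiency. Bounds free of condition numbers are known for certain quadratic programs[8], [20], but these concern linear constraints.

Several tools come from other areas. The counting of critical events is in the spirit of Vavasis and Ye[19], and our slack bounds are analogous to the max central path of [1]. We also use a basis construction from [5], a determinant argument familiar from regression[18], and a restart rule like those of paging algorithms[17].

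We consider the problem

(NLP)

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,l,$$

where $x\in R^n$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ stand for the 2, 1 and maximum norms. All derivatives are taken with respect to x.

## 2 Sequential Truncated QP and LP Method

For a penalty parameter r > 0, Han's merit function is

$$\theta(x)=f(x)+r\max(0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_l(x)|)=\max_{1\le i\le q}\varphi_i(x),$$

where q = m + 2l + 1 and the $\varphi_i$ are the functions $f$, $f+rg_i$ and $f\pm rh_j$. Let Δ be the unit simplex of $R^q$. For every $\lambda\in R^q$, put $L(x,\lambda)=\sum_i\lambda_i\varphi_i(x)$. For $\lambda\in\Delta$, this is the Lagrangian of Problem NLP with a multiplier of 1-norm at most r. The method uses a constant K ≥ 1, specified in Section 3.

**Truncated step.** At a point y, let $\ell_i(d)=\varphi_i(y)+\nabla\varphi_i(y)^Td$. A truncated step is any pair $(d,\lambda)\in R^n\times\Delta$ such that

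$$\|4Kd+\nabla L(y,\lambda)\|\le K\|d\|,\qquad \max_i\ell_i(d)-\sum_i\lambda_i\ell_i(d)\le K\|d\|^2. \tag{1}$$

Taking the step means replacing y by y + d. Conditions (1) are the relaxed Karush-Kuhn-Tucker conditions of [22], applied to

(QP subproblem)

$$\text{minimize } \zeta+2K\|d\|^2\quad\text{subject to}\quad \ell_i(d)\le\zeta,\ i=1,\dots,q.$$

The exact solution satisfies (1), so a truncated step always exists.

**Multiplier basis.** The method maintains a point x and a bound δ on its error. Consider the polytope

$$P=\{\lambda\in\Delta\mid \|\nabla L(x,\lambda)\|_\infty\le2K\delta,\ \ \theta(x)-L(x,\lambda)\le4K\delta^2\}.$$

Let $\mathbf e_1,\dots,\mathbf e_q$ be the unit vectors. For k = 1, …, q, choose $\lambda^k\in P$ to maximize $|\psi_k|$, where

$$\psi_k(\lambda)=\det(\lambda^1,\dots,\lambda^{k-1},\lambda,\mathbf e_{k+1},\dots,\mathbf e_q).$$

This takes 2q LPs. Then set

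$$w_i=2^q\max_k\lambda_i^k,\qquad U_i=\delta^2/w_i. \tag{2}$$

Up to a constant factor, $U_i$ bounds the slack of the i-th piece at the solution.

**Long step.** Let $0<\eta<1$ and $Z\subset\{1,\dots,q\}$ be given. Put

$$a_i=\eta^9w_i\quad(i\in Z),\qquad a_i=\eta^{-10}w_i\quad(i\notin Z).$$

Let $H_k$ be any matrix with $\|H_k-\nabla^2L(x,\lambda^k)\|\le K\delta$. Differences of gradients are sufficient for this purpose. We seek $d\in R^n$, $\zeta\in R$ and $\nu^1,\dots,\nu^q\in R^q$ such that, for all i and k,

$$\|H_kd+\nabla L(x,\nu^k)\|_\infty\le\eta^8\delta,\qquad \|d\|_\infty\le\delta, \tag{3}$$

$$\sum_i\nu_i^k=1,\qquad \|\nu^k-\lambda^k\|_\infty\le\eta^8,\qquad |\nu_i^k|\le a_i, \tag{4}$$

$$0\le\zeta-\varphi_i(x)-\nabla\varphi_i(x)^Td\le\eta^8\delta^2/a_i+K\delta^2. \tag{5}$$

This is one LP feasibility problem. It differs from the usual truncated conditions in two ways: the multipliers may be negative, and one direction d must serve q Hessians simultaneously.

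A long step tries to multiply δ by η. The method squares η after a success, when δ is small enough, and takes its square root after a failure. Each value of η is called a level. The iterations at each level are grouped into phases, and Z consists of the indices whose slack bound has not fallen much during the current phase.

(STQP-LP method)

Step 0. Give $x^0$, a bound $\delta_0>0$ on its error, and ε > 0. Set

$$\Gamma=2^{q+20}n^2K^5,\qquad \eta_j=\Gamma^{-2^j}\ \ (j\ge0),\qquad \delta=\min(\Gamma^{-9},\delta_0/\Gamma).$$

Obtain x by taking $1+\lceil54K^2\ln(3K\delta_0/\delta)\rceil$ truncated steps from $x^0$. Set j = 0.

Step 1. If δ ≤ ε, stop. Otherwise set $\eta=\eta_j$ and compute $\lambda^1,\dots,\lambda^q$, w and U.

Step 2. If level j has no open phase, open one and store $V^j=U$. Set $Z=\{i\mid U_i\ge\eta^{20}V_i^j\}$.

Step 3. If (3)–(5) has no solution, go to Step 5. Otherwise take any solution and compute a truncated step $(d',\lambda')$ at x + d. If $38K^3\|d'\|^2>\eta^2\delta^2$, go to Step 5.

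Step 4 (success). Replace x by x + d + d′ and δ by ηδ. If now $\delta\le\eta_{j+1}^9$, increase j by one. Go to Step 1.

Step 5 (failure). If the open phase of level j now contains 1000q failures, close it. If j > 0, decrease j by one. Otherwise take $\lceil54K^2\ln\Gamma\rceil$ truncated steps from x and replace δ by δ/Γ. Go to Step 1.

An iteration is one pass from Step 1 through Step 4 or Step 5. A phase stays open while the method visits other levels.

## 3 Rate of Convergence

Let B be the closed ball with center $x^*$ and radius $R\in(0,\infty]$, and put $D(x)=\theta(x)-\theta(x^*)$. We make the following assumptions.

(A1) Each $\varphi_i$ is twice continuously differentiable, and for $x,y\in B$,
$$\|\nabla^2\varphi_i(x)\|\le K,\qquad \|\nabla^2\varphi_i(x)-\nabla^2\varphi_i(y)\|\le K\|x-y\|.$$

(A2) $D(x)\ge\|x-x^*\|^2$ for $x\in B$.

(A3) $D(x)\le K\bigl(\|\nabla L(x,\lambda)\|^2+\theta(x)-L(x,\lambda)\bigr)$ for $x\in B$ and $\lambda\in\Delta$.

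(A4) $\|x^0-x^*\|\le\delta_0$ and $15K\delta_0\le R$.

The unit coefficient in (A2) is obtained by scaling θ. Assumption (A3) is the primal error bound mentioned in Section 1. It says nothing about the distance from λ to the set of multipliers. For any single problem it follows from the first two assumptions. Results of this kind go back to [2], and we include a proof for completeness.

**Theorem 1** *If (A1) and (A2) hold, then (A1)–(A3) hold after K is increased and R is decreased suitably.*

Proof. Otherwise there are $x_k\to x^*$ and $\lambda_k\in\Delta$ such that

$$\rho_k^2:=\|\nabla L(x_k,\lambda_k)\|^2+\theta(x_k)-L(x_k,\lambda_k)<D(x_k)/k.$$

Put $e_k=x_k-x^*\ne0$ and $t_k=\|e_k\|$. Expanding $L(x^*,\lambda_k)\le\theta(x^*)$ about $x_k$ gives $D(x_k)\le\rho_k^2+\rho_kt_k+O(t_k^2)$. Hence $D(x_k)=O(t_k^2)$ and $\rho_k=o(t_k)$.

Pass to a subsequence on which $e_k/t_k\to\bar e$ and $\lambda_k$ converges. Every piece active at $x^*$ has $\nabla\varphi_i(x^*)^T\bar e\le0$. Let I be the set of active pieces for which equality holds. For $i\notin I$, the difference $\theta(x_k)-\varphi_i(x_k)$ is eventually at least a positive multiple of $t_k$, so $(\lambda_k)_i=o(t_k)$. Also $\|\nabla L(x^*,\lambda_k)\|=O(t_k)$. The polytope

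$$\Pi=\{\lambda\in\Delta\mid\nabla L(x^*,\lambda)=0,\ \lambda_i=0\ (i\notin I)\}$$

therefore contains $\lim\lambda_k$. By Hoffman's theorem[16], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Thus there are $\bar\lambda_k\in\Pi$ with $\|\lambda_k-\bar\lambda_k\|=O(t_k)$. Treating $i\in I$ and $i\notin I$ separately, we get

$$\nabla L(x^*,\lambda_k)^Te_k=\sum_i(\lambda_k-\bar\lambda_k)_i\nabla\varphi_i(x^*)^Te_k=o(t_k^2).$$

The trapezoidal rule now gives

$$L(x_k,\lambda_k)-L(x^*,\lambda_k)=\tfrac12\bigl(\nabla L(x^*,\lambda_k)+\nabla L(x_k,\lambda_k)\bigr)^Te_k+O(t_k^3)=o(t_k^2).$$

So $D(x_k)\le\rho_k^2+o(t_k^2)=o(t_k^2)$, contrary to (A2). ∎

From now on, (A1)–(A4) are in force. Put $s_i^*=\theta(x^*)-\varphi_i(x^*)\ge0$ and

$$\Lambda(\delta)=\{\lambda\in\Delta\mid\|\nabla L(x^*,\lambda)\|\le\delta,\ \lambda^Ts^*\le\delta^2\}.$$

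These sets shrink as δ decreases. Since $x^*$ is a local minimizer of θ, we can fix $\lambda^*\in\Lambda(0)$. We begin with the properties of a truncated step.

**Lemma 1** *Let $E=\|y-x^*\|\le R/5$, let $(d,\lambda)$ be a truncated step at y, and put $y^+=y+d$. Then $y^+\in B$ and*

$$\|d\|\le4E,\qquad\lambda\in\Lambda(21KE),\qquad D(y^+)\le5KE^2, \tag{6}$$

$$D(y^+)\le38K^3\|d\|^2,\qquad D(y^+)\le\Bigl(1-\frac1{27K^2}\Bigr)D(y), \tag{7}$$

$$L(y,\lambda)-\theta(x^*)\ge E^2/2. \tag{8}$$

Proof. Let $\zeta=\max_i\ell_i(d)$. By (1), $\|\nabla L(y,\lambda)\|\le5K\|d\|$ and $-\nabla L(y,\lambda)^Td\ge3K\|d\|^2$. For $z\in B$, it follows that

$$\begin{aligned}L(z,\lambda)&\ge\sum_i\lambda_i\ell_i(d)+\nabla L(y,\lambda)^T(z-y-d)-\tfrac K2\|z-y\|^2\\&\ge\zeta+2K\|d\|^2-5K\|d\|\,\|z-y\|-\tfrac K2\|z-y\|^2.\end{aligned}\tag{9}$$

Moreover $\zeta\ge\sum_i\lambda_i^*\ell_i(d)\ge\theta(x^*)-\frac K2E^2-KE\|d\|$. Taking $z=x^*$ in (9), we obtain

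$$\lambda^Ts^*+2K\|d\|^2\le KE^2+6KE\|d\|.$$

This gives $\|d\|\le4E$, hence $y^+\in B$, and also $\lambda^Ts^*\le6KE^2$. Since $\|\nabla L(x^*,\lambda)\|\le5K\|d\|+KE$, we have $\lambda\in\Lambda(21KE)$.

Next, $\theta(y^+)\le\zeta+\frac K2\|d\|^2$. Using (9) with $z=x^*$ and with z = y, we get

$$D(y^+)\le-\tfrac32K\|d\|^2+5KE\|d\|+\tfrac K2E^2\le5KE^2,$$

$$\theta(y)\ge L(y,\lambda)\ge\theta(y^+)+\tfrac32K\|d\|^2. \tag{10}$$

Thus (6) holds. By (10) and (A2), $L(y,\lambda)-\theta(x^*)\ge\|y+d-x^*\|^2+\|d\|^2\ge E^2/2$, which is (8).

Finally, (1) and (A1) give $\|\nabla L(y^+,\lambda)\|\le6K\|d\|$ and $\theta(y^+)-L(y^+,\lambda)\le2K\|d\|^2$. So (A3) yields the first part of (7). Together with (10), it gives $D(y)-D(y^+)\ge D(y^+)/(26K^2)$, which implies the second part. ∎

It follows that, whenever Step 1 is entered,

$$x\in B,\qquad\|x-x^*\|^2\le D(x)\le\delta^2,\qquad\delta\le\eta_j^9. \tag{11}$$

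Indeed, the first step from $x^0$ gives $D\le(3K\delta_0)^2$ by (6). Lemma 1 applies at every point of B satisfying this inequality, by (A2) and (A4). Then T further steps multiply D by at most $\exp(-T/(27K^2))$, which justifies the values of δ in Steps 0 and 5. The trial point in Step 3 has error at most $2\sqrt n\,\delta\le\delta_0$, so (7) justifies Step 4. The last inequality of (11) is maintained by the rule for j.

For δ > 0, define

$$\omega_i(\delta)=\max\{\lambda_i\mid\lambda\in\Lambda(\delta)\},\qquad u_i(\delta)=\delta^2/\omega_i(\delta).$$

The set Λ(δ) contains $(1-t)\lambda^*+t\Delta$ for small t > 0. Hence it spans $R^q$, and $\omega_i(\delta)>0$. The next lemma compares these quantities with the computed ones.

**Lemma 2** *The function $u_i$ is nondecreasing and $u_i\ge s_i^*$. Put $c=3K\sqrt n$. At every iteration $\Lambda(\delta)\subset P\subset\Lambda(c\delta)$, every $\lambda\in P$ has the form $\sum_k\beta_k\lambda^k$ with $\|\beta\|_1\le2^q$, and*

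$$\omega_i(\delta)\le w_i,\qquad\eta\,u_i(\delta)\le U_i\le u_i(\delta). \tag{12}$$

Proof. The definition of Λ gives $\omega_i(\delta)s_i^*\le\delta^2$. If $\lambda\in\Lambda(\delta)$ and $0<t\le1$, then $(1-t^2)\lambda^*+t^2\lambda\in\Lambda(t\delta)$. Thus $\omega_i(t\delta)\ge t^2\omega_i(\delta)$, so $u_i$ is nondecreasing.

Let $\lambda\in\Lambda(\delta)$. By (11), $\|\nabla L(x,\lambda)\|\le(1+K)\delta$ and $\theta(x)-L(x,\lambda)\le(3+K/2)\delta^2$, so $\lambda\in P$. Conversely, let $\lambda\in P$. Then $\|\nabla L(x^*,\lambda)\|\le(2K\sqrt n+K)\delta\le c\delta$, and

$$\lambda^Ts^*\le\theta(x)-L(x^*,\lambda)\le(4K+2K\sqrt n+K/2)\delta^2\le c^2\delta^2.$$

Since P spans $R^q$, induction shows that $\psi_k(\lambda^k)\ne0$ for all k. In particular the $\lambda^k$ form a basis. Apply $\psi_k$ to $\lambda=\sum_s\beta_s\lambda^s\in P$. It vanishes on $\lambda^1,\dots,\lambda^{k-1}$, and its absolute value on P is largest at $\lambda^k$. Therefore $|\beta_k|\le1+\sum_{s>k}|\beta_s|$, whence $\|\beta\|_1\le2^q$. Consequently

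$$\omega_i(\delta)\le w_i\le2^q\omega_i(c\delta)\le2^qc^2\omega_i(\delta)\le\omega_i(\delta)/\eta,$$

which gives (12). ∎

A current multiplier need not be close to any much more accurate multiplier. The following lemma will show that it is nearly always close to a *signed* combination of such multipliers. This is why (4) permits negative components.

**Lemma 3** *Let $\mu^1,\dots,\mu^{2q}\in\Delta$ and $0<\gamma\le1$. There are an index t and numbers $\alpha_s$ (s > t) such that*

$$\|\alpha\|\le2/\gamma,\qquad\Bigl\|\mu^t-\sum_{s>t}\alpha_s\mu^s\Bigr\|\le2\gamma.$$

Proof. Put $A_t=\gamma^4I+\sum_{s>t}\mu^s(\mu^s)^T$. Then $\det A_{2q}=\gamma^{4q}$. The trace of $A_0$ is at most 3q, so $\det A_0\le3^q$. Since

$$\det A_{t-1}/\det A_t=1+(\mu^t)^TA_t^{-1}\mu^t,$$

some t satisfies $(\mu^t)^TA_t^{-1}\mu^t\le\sqrt3/\gamma^2$. Let $z=A_t^{-1}\mu^t$ and $\alpha_s=(\mu^s)^Tz$. Then

$$\mu^t-\sum_{s>t}\alpha_s\mu^s=\gamma^4z,\qquad\gamma^4\|z\|^2+\|\alpha\|^2=z^TA_tz\le4/\gamma^2,$$

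and both bounds follow. ∎

Consider the following conditions on an iteration. They are used only in the analysis.

(C1) For every $\lambda\in\Lambda(c\delta)$ there is a finite sum $\tilde\lambda=\sum_s\alpha_s\mu^s$, with $\mu^s\in\Lambda(\eta^{20}\delta)$, such that
$$\sum_s\alpha_s=1,\qquad\|\alpha\|_1\le\eta^{-10},\qquad\|\tilde\lambda-\lambda\|_1\le4\sqrt q\,\eta^9.$$

(C2) $u_i(\eta^{20}\delta)\ge\eta\,u_i(\delta)$ for all $i\in Z$.

(C3) $s_i^*\le\eta^{19}u_i(\delta)$ for all $i\notin Z$.

**Lemma 4** *An iteration satisfying (C1)–(C3) is a success.*

Proof. We use $\eta\le1/\Gamma$ and $\delta\le\eta^9$ throughout. For $i\in Z$, (C2) and the monotonicity of $u_i$ give

$$\omega_i(\eta^5\delta)\le\eta^9\omega_i(\delta),\qquad\omega_i(\eta^{20}\delta)\le\eta^{39}\omega_i(\delta).$$

For $i\notin Z$, both left-hand sides are at most $\omega_i(\delta)$. By (12), we therefore have, for all i,

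$$0\le\lambda_i\le a_i\quad\text{for }\lambda\in\Lambda(\eta^5\delta), \tag{13}$$

$$|\tilde\lambda_i|\le a_i\quad\text{and}\quad\|\nabla L(x^*,\tilde\lambda)\|\le\eta^{10}\delta\quad\text{for }\lambda\in\Lambda(c\delta). \tag{14}$$

First, we show that (3)–(5) is solved by

$$d^*=x^*-x,\qquad\zeta^*=\theta(x^*)+\tfrac K2\delta^2,\qquad\nu^k=\tilde\lambda^k.$$

Condition (4) follows from (C1) and (14). The middle expression of (5) lies in $[s_i^*,s_i^*+K\delta^2]$. For $i\in Z$ we have $\eta^8\delta^2/a_i=U_i/\eta\ge u_i(\delta)\ge s_i^*$. For $i\notin Z$, (C3) gives $\eta^8\delta^2/a_i=\eta^{18}U_i\ge\eta^{19}u_i(\delta)\ge s_i^*$. Thus (5) holds. For (3), we have $\|d^*\|\le\delta$ and

$$\begin{aligned}H_kd^*+\nabla L(x,\tilde\lambda^k)={}&\nabla L(x^*,\tilde\lambda^k)+\bigl[\nabla L(x,\lambda^k)+H_kd^*-\nabla L(x^*,\lambda^k)\bigr]\\&+\bigl[\nabla L(x,\tilde\lambda^k-\lambda^k)-\nabla L(x^*,\tilde\lambda^k-\lambda^k)\bigr].\end{aligned}$$

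The norm of the right-hand side is at most $\eta^{10}\delta+\frac32K\delta^2+4\sqrt q\,K\eta^9\delta\le\eta^8\delta$.

Secondly, let $(d,\zeta,\nu^1,\dots,\nu^q)$ be any solution, and put

$$e=d-d^*=x+d-x^*,\qquad M=nqK\eta^8\delta^2.$$

Then $\|e\|_\infty\le2\delta$. Subtracting (5) for the two solutions and using (A1), we obtain, for both z = x and $z=x^*$,

$$|\nabla\varphi_i(z)^Te-(\zeta-\zeta^*)|\le\eta^8\delta^2/a_i+3K\sqrt n\,\delta^2.$$

Hence, at these two points,

$$|\nabla L(z,v)^Te|\le8M\quad\text{whenever}\quad\sum_iv_i=0\ \text{ and }\ |v_i|\le2\min(a_i,\eta^8)\ \text{for all } i. \tag{15}$$

Apply (15) with z = x and $v=\nu^k-\tilde\lambda^k$. By (3), $\|H_ke+\nabla L(x,v)\|_\infty\le2\eta^8\delta$, so

$$|e^TH_ke|\le4n\eta^8\delta^2+8M\le12M.$$

Since $\|H_k-\nabla^2L(x^*,\lambda^k)\|\le2K\delta$, we get $|e^T\nabla^2L(x^*,\lambda^k)e|\le12M+8nK\delta^3\le13M$. Lemma 2 then yields

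$$|e^T\nabla^2L(x^*,\lambda)e|\le13\cdot2^qM\quad\text{for }\lambda\in P. \tag{16}$$

For $\lambda\in\Lambda(\eta^5\delta)$, (13), (14) and (C1) allow us to apply (15) with $z=x^*$ and $v=\lambda-\tilde\lambda$. This gives

$$|\nabla L(x^*,\lambda)^Te|\le8M+2\sqrt n\,\eta^{10}\delta^2\le9M\quad\text{for }\lambda\in\Lambda(\eta^5\delta). \tag{17}$$

Finally, we show that (16) and (17) are compatible with quadratic growth only if e is small. Put $t=\eta^5/(42K\sqrt n)$, and let λ be the multiplier of a truncated step at $x^*+te$. By (6), $\lambda\in\Lambda(\eta^5\delta)\subset P$. By (8), Taylor's formula and $L(x^*,\lambda)\le\theta(x^*)$,

$$\tfrac12t^2\|e\|^2\le L(x^*+te,\lambda)-\theta(x^*)\le9tM+\tfrac{13}2\,2^qt^2M+\tfrac K6t^3\|e\|^3.$$

Here $\frac{13}2\,2^qt\le1$ and $Kt\|e\|\le1$. Therefore

$$\|e\|^2\le40M/t=1680\,n^{3/2}qK^2\eta^3\delta^2.$$

By (6), $\|d'\|\le4\|e\|$. Since $38\cdot16\cdot1680<2^{20}$, we conclude that $38K^3\|d'\|^2\le\Gamma\eta^3\delta^2\le\eta^2\delta^2$. The test in Step 3 is passed. ∎

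We now bound the number of failures. The bound does not depend on the level or on the length of the run.

**Lemma 5** *At most $2000q^2$ failures occur at each level.*

Proof. Fix j, put $\eta=\eta_j$, and consider only the iterations at level j. From one of them to the next, δ is multiplied by at most $\eta^{1/2}$. This is clear after a success, and after a failure at level 0. After any other failure, the method can return to level j only through a success at level j − 1, and $\eta_{j-1}=\eta^{1/2}$.

*Condition (C1) is violated fewer than 82q times in all.* Otherwise, take every 41st violating iteration to obtain 2q of them, with error bounds $\delta_{(1)}>\dots>\delta_{(2q)}$. Let $\mu^t\in\Lambda(c\delta_{(t)})$ be a vector for which (C1) fails. Since $c\le\eta^{-1/2}$, we have $\mu^s\in\Lambda(\eta^{20}\delta_{(t)})$ for s > t. Apply Lemma 3 with $\gamma=\eta^9$, and put

$$v=\mu^t-\sum_{s>t}\alpha_s\mu^s,\qquad\tilde\mu=\sum_{s>t}\alpha_s\mu^s+\Bigl(\sum_iv_i\Bigr)\lambda^*.$$

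The coefficients in $\tilde\mu$ sum to one. Their absolute values sum to at most $2\sqrt{2q}\,\eta^{-9}+2\sqrt q\,\eta^9\le\eta^{-10}$. Also $\|\tilde\mu-\mu^t\|_1\le2\|v\|_1\le4\sqrt q\,\eta^9$. This contradicts the choice of $\mu^t$.

For the next two claims, let $\bar\delta$ be the value of δ at the opening of a phase. By (12),

$$\eta\,u_i(\bar\delta)\le V_i^j\le u_i(\bar\delta).$$

*Each index i violates (C2) at most 840 times in a phase.* Otherwise, select its violations numbered 1, 41, …, 841. From each selected iteration to the next, δ is multiplied by at most $\eta^{20}$, so $u_i(\delta)$ is multiplied by less than η. At the last one,

$$U_i\le u_i(\delta)<\eta^{21}u_i(\bar\delta)\le\eta^{20}V_i^j.$$

Thus $i\notin Z$, and i cannot violate (C2) there.

*Each index i violates (C3) in at most one phase.* At a violation we have $i\notin Z$, and hence

$$\eta^{19}u_i(\delta)<s_i^*\le u_i(\delta)\le U_i/\eta<\eta^{19}V_i^j\le\eta^{19}u_i(\bar\delta).$$

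So $\eta^{19}u_i(\delta)$ passes from above $s_i^*$ to below $s_i^*$ during this phase. It never increases during the run, so this happens only once.

By Lemma 4, a phase with no violation of (C3) has fewer than 82q + 840q < 1000q failures and is never closed. Therefore at most q phases are closed, and the number of failures is at most $1000q(q+1)\le2000q^2$. ∎

These lemmas lead to our main result.

**Theorem 2** *Suppose that (A1)–(A4) hold, and let $0<\varepsilon\le1/4$. The STQP-LP method stops at a point x with*

$$\|x-x^*\|\le\varepsilon,\qquad\theta(x)-\theta(x^*)\le\varepsilon^2$$

*after at most*

$$5000\,q^2\log_2\log_2(1/\varepsilon) \tag{18}$$

*iterations. Steps 1–3 of each iteration use 2q + 1 LPs and at most one truncated step. The total number of truncated steps in Steps 0 and 5 is*

$$O\Bigl(K^2\bigl(q^3+q^2\log(nK)+\log(1+\delta_0)\bigr)\Bigr), \tag{19}$$

*with an absolute constant, independently of ε.*

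Proof. The accuracy at termination follows from (11). An iteration at level j requires $\varepsilon<\delta\le\Gamma^{-9\cdot2^j}$. Thus the number J of levels used is at most $\log_2\log_2(1/\varepsilon)$. By Lemma 5, the number F of failures is at most $2000q^2J$.

The level falls only at a failure, and then by one. Hence at most F + J successes raise the level. At level j we have $\delta\le\eta_j^9$, and each success multiplies δ by $\eta_j$. The level is raised as soon as a success leaves $\delta\le\eta_j^{18}$. So at most eight successes at each level do not raise it. The number of iterations is therefore at most 2F + 9J, which gives (18).

Step 5 takes truncated steps only at level 0, hence at most $2000q^2$ times, with $O(K^2\ln\Gamma)$ steps each time. Step 0 takes $O(K^2(\ln\Gamma+\ln(1+\delta_0)))$ steps. Since $\ln\Gamma=O(q+\log(nK))$, we obtain (19). ∎

At termination, the polytope P is nonempty by the argument of Lemma 2. One more LP therefore supplies $\lambda\in\Delta$ with $\|\nabla L(x,\lambda)\|_\infty\le2K\varepsilon$ and $\theta(x)-L(x,\lambda)\le4K\varepsilon^2$.

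We close with the two cases announced in Section 1. In the convex case, K is explicit and the result is global.

**Corollary 1** *Let f be σ-strongly convex, the $g_i$ convex and the $h_j$ affine. Suppose that Problem NLP has a solution $x^*$ with a multiplier of 1-norm at most r. Suppose that, on $R^n$, the Hessians of the $\varphi_i$ have norm at most $M_2$ and Lipschitz constant at most $M_3$, where $M_3>0$. Put $K=2M_2/\sigma$ and $b=M_2/M_3$.*

*Let $x^0$ be arbitrary, $\delta_0\ge\|x^0-x^*\|$ be positive, and $0<\varepsilon\le b/4$. Then the method, applied after scaling, finds x with $\|x-x^*\|\le\varepsilon$ using*

$$O\Bigl(q^3\log_2\log_2(b/\varepsilon)+K^2\bigl(q^3+q^2\log(nK)+\log(1+\delta_0/b)\bigr)\Bigr)$$

*LP and truncated QP subproblems, with an absolute constant.*

Proof. The Lagrangian at the given multiplier is a lower bound for θ. It is σ-strongly convex and has its minimum $\theta(x^*)$ at $x^*$. Hence $D(x)\ge\frac\sigma2\|x-x^*\|^2$.

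Replace $\varphi_i(x)$ by $2\varphi_i(bx)/(\sigma b^2)$. Then (A1) and (A2) hold with R = ∞ and the stated K, and distances are divided by b. For $\lambda\in\Delta$, the function $L(\cdot,\lambda)$ is now 2-strongly convex, so

$$\theta(x^*)\ge L(x^*,\lambda)\ge L(x,\lambda)-\tfrac14\|\nabla L(x,\lambda)\|^2.$$

This implies (A3), and Theorem 2 applies. ∎

**Corollary 2** *Let f, $g_i$ and $h_j$ have Lipschitz continuous Hessians near $x^*$. Suppose that $\theta(x)-\theta(x^*)\ge\sigma\|x-x^*\|^2$ near $x^*$ for some σ > 0. Apply the method to θ/σ without the stopping test, with K sufficiently large, then $\delta_0$ sufficiently small, and $\|x^0-x^*\|\le\delta_0$. After $N\ge5000q^2$ iterations,*

$$\|x-x^*\|\le2^{-2^{N/(5000q^2)}}.$$

Proof. By Theorem 1, (A1)–(A4) hold. The method uses ε only in its stopping test, so we may apply (18) with ε equal to the right-hand side. ∎

If $x^*$ is feasible, the growth condition in Corollary 2 makes it a strict local solution of Problem NLP. We do not know whether the factor $q^3$ is necessary, or whether a similar bound holds for convex quadratic constraints without quadratic growth.
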